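# Boosting multiclass problems with an unknown output code

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting with output codes turns a $k$-class problem into binary problems by two-coloring the labels. Its guarantee requires the weak learner to beat random guessing on the colorings that the booster happens to pick. We show that it is enough for a good coloring to *exist*. We assume that, for every weighting of the examples and their incorrect labels, the base class has edge $\gamma$ on some coloring, which is unknown and may separate almost none of the weight. This holds whenever some binary output code or some label hierarchy is weakly learnable. Given a binary learner that minimizes weighted error over the base class, our algorithm reaches training error $\epsilon$ with $\tilde O(k/\gamma^2)$ calls. For a base class of VC-dimension $d$, it reaches generalization error $\epsilon$ from $\tilde O(kd/(\gamma^2\epsilon))$ examples. The best earlier guarantees that we know under this assumption are quadratic in $k$. Both new bounds are optimal in the worst case up to logarithmic factors, the first among boosters whose final classifier sees an instance only through the weak hypotheses. The algorithm is guided by sparse cuts of the label set, rather than maximum cuts.

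## 1 INTRODUCTION

An output code reduces a multiclass learning problem to binary problems. Each column of the code colors the $k$ labels with two colors, and a binary learner is trained to predict the color. The method is due to Dietterich and Bakiri [11]. Schapire [28] combined it with boosting in the algorithm AdaBoost.OC, which picks a new coloring and a new weighting on every round; see also Guruswami and Sahai [20]. If the weak learner has edge $\gamma$ on every problem it is given, then $O(\gamma^{-2}\log(k/\epsilon))$ rounds bring the training error below $\epsilon$.

The difficulty is that most colorings are unnatural. A simple rule may tell animals from vehicles and yet be useless on a random half of the labels. Daniely, Sabato and Shalev-Shwartz [10] showed that this is unavoidable: with balanced classes, a base class of VC-dimension $d$ typically has edge only $O(\sqrt{d/k})$ on a random even coloring. One can more reasonably hope that *some* code, or *some* hierarchy of the labels, suits the base class. But the booster is not told which, and there are exponentially many colorings to try.

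Several attempts have been made to fit the code to the problem. Schapire [28] suggested taking a maximum cut of the weighted graph of label confusions. Crammer and Singer [9] proved a version of code design NP-hard. Li [24] and Gao and Koller [17] adapt the colorings to the data during boosting. Bengio, Weston and Grangier [4] build a hierarchy by clustering a confusion matrix, and Choromanska and Langford [8] analyze a tree learner on the assumption that it finds good splits. These methods are not shown to succeed whenever a good code exists.

Two other approaches do come with guarantees. The first boosts each of the $\binom k2$ pairs of classes separately [1]. The number of weak hypotheses, and the resulting bound on the sample size, are then quadratic in $k$. The second is pseudoloss-based boosting [16] and its general theory [25], whose rates depend on the margin of a single vote normalized by its total weight. We will see that this margin can be exponentially small in $k$ even when a hierarchy with constant edges exists. More recent work [6, 7] studies the dependence on $k$ for weak learners that are themselves multiclass.

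In this paper, we give an algorithm that needs only the existence of a good coloring for each weighting. Table 1 places this assumption between the two familiar ones. Throughout, $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

| the base class has edge $\gamma$ on | calls | reference |
|---|---|---|
| every coloring | $\tilde O(1/\gamma^2)$ | [28] |
| some coloring, for each weighting | $\tilde\Theta(k/\gamma^2)$ | Theorems 1 and 5 |
| every two classes | $\tilde\Theta(k^2/\gamma^2)$ | all pairs, and Theorem 5 |

Table 1: Worst-case number of calls to an error-minimizing binary learner, under successively weaker assumptions. The lower bounds concern classifiers that are functions of the weak hypotheses.

The algorithm never finds the good coloring. It only asks the weak learner to tell one label from the others in a group. If this fails for every label in the group, then the existence of a good coloring forces the group to have a sparse cut. Such a cut can be found without the weak learner, and the group can be divided along it at little cost.

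The result has three restrictions. The weak learner must find an edge whenever the base class has a large enough one, as an exhaustive search over decision stumps does. The assumption, like the usual weak learning assumption, makes no allowance for noise. Finally, the combined hypothesis compares labels two at a time, rather than maximizing a single score.

In the remainder of the paper, we derive the algorithm, bound its error, and characterize the assumption by a margin. We then compare it with earlier methods and prove the lower bounds.

## 2 THE NEW ALGORITHM

We are given examples $(x_1,y_1),\ldots,(x_m,y_m)$ with $x_i\in X$ and $y_i\in Y=\{1,\ldots,k\}$, where $k\ge2$. The base class $\mathcal H$ consists of functions $X\to\{-1,+1\}$ and is closed under negation. The *edge* of a hypothesis on a weighted binary problem is one minus twice its error. (This is twice the quantity $\gamma_t$ of [28].) We write $[\![\pi]\!]$ for the indicator of $\pi$.

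### 2.1 REVIEW OF ADABOOST.OC

A *pair* $(i,\ell)$ consists of an example and an incorrect label $\ell\ne y_i$. We identify a coloring with the set $A\subseteq Y$ of labels colored $+1$, and put
$$\sigma_A(i,\ell)=[\![y_i\in A]\!]-[\![\ell\in A]\!].$$
For nonnegative weights $w$ on the pairs, let
$$U_w(A)=\sum_{(i,\ell)}w(i,\ell)\,|\sigma_A(i,\ell)|,\qquad G_w(A,h)=\sum_{(i,\ell)}w(i,\ell)\,\sigma_A(i,\ell)\,h(x_i).$$
Thus $U_w(A)$ is the weight separated by the coloring. When it is positive, $w$ and $A$ define a binary problem in which example $i$ is labeled with the color of $y_i$ and has weight $\sum_\ell w(i,\ell)|\sigma_A(i,\ell)|/U_w(A)$. The edge of $h$ on this problem is $G_w(A,h)/U_w(A)$. We will use the identities
$$G_w(A,h)=\sum_{v\in A}G_w(\{v\},h)=\sum_{v\notin A}G_w(\{v\},-h).\tag{1}$$

AdaBoost.OC starts with the uniform distribution $w_1$ on pairs. On round $t$ it picks a coloring $A_t$, obtains $h_t$, and sets
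$$g_t=G_{w_t}(A_t,h_t),\qquad \alpha_t=\tfrac12\ln\frac{1+g_t}{1-g_t}.$$
It multiplies each weight by $\exp(-\alpha_t\sigma_{A_t}(i,\ell)h_t(x_i))$ and normalizes. Its prediction is the label $a$ maximizing $F_a(x)=\sum_t\alpha_t[\![a\in A_t]\!]h_t(x)$. By convexity, the normalizer on round $t$ is at most $\sqrt{1-g_t^2}$. Hence, after $T$ rounds,
$$\frac1m\sum_{(i,\ell)}e^{F_\ell(x_i)-F_{y_i}(x_i)}\ \le\ B_T:=(k-1)\prod_{t=1}^T\sqrt{1-g_t^2}.\tag{2}$$
In particular, $B_T$ bounds the training error [28, Theorem 1]. Since $g_t$ is the edge times the separated weight, fast progress needs both to be large for the coloring actually chosen.

### 2.2 A WEAKER ASSUMPTION

We drop the requirement on the separated weight, and we no longer require the coloring to be known.

**Definition.** Let $0<\gamma\le1$. The training set is *$\gamma$-colorable* if, for every nonzero $w\ge0$, there are $A\subseteq Y$ and $h\in\mathcal H$ with
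$$G_w(A,h)\ \ge\ \gamma\,U_w(A)\ >\ 0.$$

Call two disjoint label sets $A,B$ a *$\gamma$-learnable split* if, for every distribution on the examples with labels in $A\cup B$, some $h\in\mathcal H$ tells $A$ from $B$ with edge at least $\gamma$. The training set is $\gamma$-colorable in each of the following cases.

* *There is a code of edge $\gamma$.* That is, every two labels are separated by some $\gamma$-learnable split $(A,Y\setminus A)$. Given $w$, take a split that separates a pair of positive weight. The length and distance of the code play no role.

* *There is a hierarchy of edge $\gamma$.* That is, $Y$ is the leaf set of a binary tree in which the two subtrees of each internal node form a $\gamma$-learnable split. Given $w$, take a node of least depth with positive weight between its subtrees $A$ and $B$. No weight joins $A\cup B$ to the other labels, so the coloring $A$ poses a problem on this split alone.

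* *Pseudoloss-based boosting applies.* That is, for every distribution $w$ some $A$ and $h$ have $G_w(A,h)\ge\gamma$. This suffices because $G_w(A,h)\le U_w(A)\le1$.

In the other direction, concentrating $w$ on two labels shows that every two classes of a $\gamma$-colorable set form a $\gamma$-learnable split.

We call the weak learner *$(\theta,\beta)$-sensitive*, where $0<\beta\le\theta$, if it returns a $\pm1$-valued hypothesis of edge at least $\beta$ whenever some member of $\mathcal H$ has edge at least $\theta$. This is the usual notion of an agnostic weak learner [21]. A learner that minimizes weighted error over $\mathcal H$ is $(\theta,\theta)$-sensitive for every $\theta$.

### 2.3 FAILED CALLS AND SPARSE CUTS

Regard the labels as vertices of a graph in which the pair $(i,\ell)$ joins $y_i$ to $\ell$. By Eq. (1), if no single label can be told from the rest, then $G_w(A,h)$ is small compared with the total degree of either side of $A$. For a good coloring, it is large compared with the weight of the cut. That cut must therefore be sparse.

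The algorithm SplitBoost, shown in Figure 1, is built on this observation. It maintains a score $s(x,a,b)=-s(x,b,a)$ expressing its preference for label $a$ over label $b$. At all times,
$$w(i,\ell)=\exp(-s(x_i,y_i,\ell)),\qquad Z=\sum_{(i,\ell)}w(i,\ell).$$

It also maintains a partition of $Y$ into *blocks*. A pair is *live* if its two labels lie in the same block. Let $\bar w$ equal $w$ on live pairs and zero on the others. Put
$$\deg(v)=U_{\bar w}(\{v\}),\qquad \operatorname{vol}(A)=\sum_{v\in A}\deg(v).$$
The *conductance* of a nonempty proper subset $A$ of a block $C$ is
$$\frac{U_{\bar w}(A)}{\min\{\operatorname{vol}(A),\operatorname{vol}(C\setminus A)\}}.$$

We use a *cut routine* that finds a subset whose conductance is within a factor $\rho\ge1$ of the minimum. Exhaustive search gives $\rho=1$. In polynomial time one can achieve $\rho=O(\log k)$ [23], or $\rho=O(\sqrt{\log k})$ with randomization [3]. The routine does not call the weak learner.

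Finally, we cannot afford to retry all $k$ labels after every update. A label on which the weak learner fails is therefore put to sleep until the weights around it have moved appreciably.

---

**Given:** the examples, and parameters $\theta,\beta,\phi,R$.

Let $Q=k^{4\phi}$ and $\eta=\frac12\ln\frac{1+\beta}{1-\beta}$. Initialize $s\equiv0$.

For each of $R$ phases:

* Let $Z_0=Z$. Make $Y$ the only block, and wake every label.
* While some block $C$ has at least two labels, perform the first action that applies to it:
  1. **Trim.** If some $v\in C$ has $\deg(v)<Z_0/(2kQ)$, replace $C$ by $\{v\}$ and $C\setminus\{v\}$.
  2. **Call.** If some $v\in C$ is awake, run the weak learner on the binary problem defined by $\bar w$ and $\{v\}$, obtaining $h$.
     * If $h$ has edge at least $\beta$, *accept* it: for every $b\in C\setminus\{v\}$, add $\eta h(x)$ to $s(x,v,b)$ and subtract it from $s(x,b,v)$.
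     * Otherwise, put $v$ to sleep, and set $\operatorname{rec}(v)=\deg(v)$ and $\operatorname{drift}(v)=0$.
  3. **Split.** Divide $C$ in two with the cut routine.

  After each action, for each sleeping $v$, add to $\operatorname{drift}(v)$ the absolute changes in $\bar w$ on all pairs incident to $v$. Wake $v$ if $\operatorname{drift}(v)\ge\theta\operatorname{rec}(v)$.

**Output** $H_{\rm final}(x)$, the label $a$ with $s(x,a,b)>0$ for all $b\ne a$, or label $1$ if there is none.

---

Figure 1: The algorithm SplitBoost.

We first count the calls. This step does not use colorability.

**Lemma 1** *If $0<\beta\le\theta\le1/3$ and $\phi\ge0$, then each phase ends after at most $25kQ/\beta^2$ calls, and $Z$ never increases.*

**Proof.** Only accepted calls change $w$. Consider one at a label $v$ of degree $D$. Each live pair incident to $v$ has its weight multiplied by
$$e^{-\eta z}=\frac{1-\beta z}{\sqrt{1-\beta^2}},\qquad z=\sigma_{\{v\}}(i,\ell)h(x_i)\in\{-1,+1\},$$
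and no other weight changes. The weighted mean of $z$ is at least $\beta$, so these pairs now weigh at most $D\sqrt{1-\beta^2}$. Thus $Z$ drops by at least $\beta^2D/2$. Also $e^{2\eta}\le1+3\beta$, so the absolute changes in weight sum to at most $(e^\eta-1)D\le2\beta D$.

It follows that the degrees $D$ of all accepted calls in a phase sum to at most $2Z_0/\beta^2$. Each is at least $Z_0/(2kQ)$, because Trim did not apply. So at most $4kQ/\beta^2$ calls are accepted.

Next we bound the total absolute change in $\bar w$ during the phase. Accepted calls contribute at most $4Z_0/\beta$. A pair that ceases to be live keeps its weight $w$ for the rest of the phase, so all such events together contribute at most $Z_0$. The total is at most $5Z_0/\beta$.

Each change is added to the drift of at most two labels. Each waking requires a fresh drift of at least $\theta Z_0/(2kQ)\ge\beta Z_0/(2kQ)$. So there are at most $20kQ/\beta^2$ wakings. Every rejected call puts a label to sleep, so at most $k+20kQ/\beta^2$ calls are rejected.

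Adding the two counts gives the bound. There are at most $k-1$ trims and splits, so the phase ends. ∎

The next lemma is the only place where the unknown coloring appears.

**Lemma 2** *Suppose that the training set is $\gamma$-colorable and the weak learner is $(\theta,\beta)$-sensitive with $\theta\le1/3$. Whenever Split is applied to a block $C$, some subset of $C$ has conductance at most $3\theta/\gamma$.*

**Proof.** Every $v\in C$ is asleep. When $v$ last fell asleep, sensitivity implied that $G_{\bar w}(\{v\},h)<\theta\operatorname{rec}(v)$ for all $h\in\mathcal H$. Since then, both this quantity and $\deg(v)$ have changed by at most $\operatorname{drift}(v)<\theta\operatorname{rec}(v)$. So now
$$G_{\bar w}(\{v\},h)\le2\theta\operatorname{rec}(v)\le\frac{2\theta}{1-\theta}\deg(v)\le3\theta\deg(v)\quad\text{for all }h\in\mathcal H.\tag{3}$$

Let $w'$ be the restriction of $w$ to pairs with both labels in $C$. It is nonzero because Trim did not apply. Colorability gives $A$ and $h$ with $G_{w'}(A,h)\ge\gamma U_{w'}(A)>0$. We may replace $A$ by $A\cap C$, which is then a nonempty proper subset of $C$.

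The weights $w'$ and $\bar w$ agree on all pairs incident to $C$, and $G_{w'}(\{v\},\cdot)=0$ for $v\notin C$. Applying Eq. (3) to each of the two sums in Eq. (1) therefore gives
$$\gamma\,U_{\bar w}(A)\le G_{w'}(A,h)\le3\theta\min\{\operatorname{vol}(A),\operatorname{vol}(C\setminus A)\}.\qquad∎$$

A phase ends with no live weight left. We show that trims and sparse cuts cannot account for all of this loss, so the weak learner must have made progress. The argument adapts the standard analysis of recursive partitioning [22] to weights that change while the graph is being cut.

**Lemma 3** *Let $0<\phi\le1/2$ and $0<\beta\le\theta\le1/3$. If every Split in a phase has conductance at most $\phi$, then the phase ends with $Z\le(1-\frac1{2Q})Z_0$.*

**Proof.** Let $w(C)$ be the weight of the pairs with both labels in $C$, and define
$$\Psi=\sum_{\text{blocks }C}w(C)\,|C|^{-4\phi}.$$
The phase starts with $\Psi=Z_0/Q$ and ends with $\Psi=0$.

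Suppose Split divides $C$ into $A$ and $B$, where $|A|\le|B|$, and cuts weight $u$. Then $u\le\phi\operatorname{vol}(A)=\phi(2w(A)+u)$, so
$$w(A)+u\le\frac{1+\phi}{1-\phi}\,w(A)\le2^{4\phi}w(A).$$
The last inequality holds because $\ln\frac{1+\phi}{1-\phi}$ is convex on $[0,1/2]$, vanishes at $0$, and equals $\ln3<\ln4$ at $1/2$. Since $|A|\le|C|/2$, we obtain
$$w(A)|A|^{-4\phi}+w(B)|B|^{-4\phi}\ge\bigl(w(A)+u+w(B)\bigr)|C|^{-4\phi}.$$
So a Split never decreases $\Psi$.

Trimming $v$ decreases $\Psi$ by at most $\deg(v)$, so all trims together decrease it by at most $Z_0/(2Q)$. Accepted calls must therefore decrease $\Psi$ by at least $Z_0/(2Q)$. Each of them decreases $Z$ by at least as much as it decreases $\Psi$. ∎

Combining the lemmas gives our main result.

**Theorem 1** *Suppose that the training set is $\gamma$-colorable and the weak learner is $(\theta,\beta)$-sensitive, with $0<\beta\le\theta\le\gamma/(6\rho)$. Let $0<\epsilon\le1$, and run* SplitBoost *with $\phi=3\rho\theta/\gamma$ and $R=\lceil2Q\ln(k/\epsilon)\rceil$. Then $H_{\rm final}$ has training error less than $\epsilon$, and the number of calls is at most*
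$$T=\frac{100\,k^{1+24\rho\theta/\gamma}}{\beta^2}\,\ln\frac k\epsilon.$$
*In particular, if the weak learner minimizes weighted error over $\mathcal H$, then taking $\theta=\beta=\gamma/(24\rho\log_2k)$ gives*
$$T=O\!\left(\frac{k\,\rho^2\log^2k}{\gamma^2}\,\log\frac k\epsilon\right).$$

**Proof.** By Lemma 2, every Split has conductance at most $\phi\le1/2$. Initially $Z=m(k-1)$, so by Lemma 3 the final value of $Z$ is at most $m(k-1)e^{-R/(2Q)}<\epsilon m$. A misclassified example $i$ has $s(x_i,y_i,\ell)\le0$ for some $\ell\ne y_i$, and so contributes at least $1$ to $Z$. This bounds the error.

By Lemma 1 there are at most $25kQR/\beta^2$ calls. Here $R\le4Q\ln(k/\epsilon)$ and $Q^2=k^{24\rho\theta/\gamma}$. For the particular choice of $\theta$, we have $Q^2=2$. ∎

Apart from the weak learner and the cut routine, the algorithm uses a number of arithmetic operations polynomial in $m$, $k$ and $T$.

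With an error-minimizing learner, $\gamma$ need not be known. Fix $\phi=1/(8\log_2k)$ and start with $\theta=\beta=1/6$. Whenever the cut routine returns conductance greater than $\phi$, halve $\theta$ and $\beta$ and restart. By Lemma 2, there are no restarts once $\theta\le\gamma/(24\rho\log_2k)$. The bounds of Lemma 1 form a geometric series, so the total grows by only a constant factor.

### 2.4 GENERALIZATION ERROR

The blocks depend on the data, and naming an arbitrary block for each weak hypothesis would take $k$ bits. That would restore the quadratic dependence on $k$. We avoid it by using the fact that the blocks of a phase are nested.

**Theorem 2** *Suppose that the $m$ examples are drawn independently from a distribution whose samples are $\gamma$-colorable with probability one. Let the weak learner be as in Theorem 1, with hypotheses from a class of VC-dimension at most $d$, where $1\le d\le m$. Run* SplitBoost *as in Theorem 1 with $\epsilon=1/m$, and let $T$ be the bound given there. Then, with probability at least $1-\delta$, the generalization error of $H_{\rm final}$ is*
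$$O\!\left(\frac{T\,(d\log(2m)+\log k)+\log(1/\delta)}{m}\right).$$

**Proof.** The training error is zero. The blocks that occur in one phase form a binary tree with leaf set $Y$, so the labels can be ordered to make every such block an interval. Given this order, a trim or split is specified by one of the $k-1$ gaps between consecutive labels. An accepted call is specified by $v$ and $h$.

Thus $H_{\rm final}$ is determined by $R$ orderings and a sequence of at most $T+kR\le2T$ events. By Sauer's lemma, the weak hypotheses have at most $(2em/d)^d$ behaviors on any $2m$ instances. So the classifiers with such descriptions have at most
$$N=(k!)^R\bigl(2k\,(2em/d)^d\bigr)^{2T}$$
behaviors on these instances, and $(k!)^R\le k^T$.

The double-sample bound [5], applied to the error sets of these classifiers, says that with probability at least $1-\delta$ each of them with zero training error has generalization error $O(\log(2N/\delta)/m)$. ∎

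For an error-minimizing learner and $\rho=O(\log k)$, it follows that $\tilde O(kd/(\gamma^2\epsilon))$ examples suffice for generalization error $\epsilon$.

### 2.5 COLORABILITY AND MARGINS

For two classes, weak learnability is equivalent to the existence of a vote with positive margin [15]. Colorability has a similar meaning. Give each label $a$ a finitely supported vector $W_a$ of real coefficients on $\mathcal H$, and let $F_a=\sum_hW_a(h)h$. Say that $W$ has *pairwise margin* $\gamma$ if
$$F_{y_i}(x_i)-F_\ell(x_i)\ \ge\ \gamma\,\|W_{y_i}-W_\ell\|_1\ >\ 0\qquad\text{for every pair }(i,\ell).$$
Each comparison is normalized separately, so different comparisons may take place at very different scales. Euclidean margins of this kind have been studied for support vector machines [26] and in online learning [19].

**Theorem 3**

(a) *If some $W$ has pairwise margin $\gamma$, then the training set is $\gamma$-colorable. Conversely, if it is $\gamma$-colorable, then for every $0<\gamma'<\gamma$ some $W$ has pairwise margin $\gamma'$.*

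(b) *Let $F_1,\ldots,F_k$ be any real functions such that, for $a\ne b$, the difference $F_a-F_b$ is a positive multiple of a convex combination $f_{ab}$ of members of $\mathcal H$. If $f_{y_i\ell}(x_i)\ge\gamma$ for every pair $(i,\ell)$, then the training set is $\Omega(\gamma/\log k)$-colorable.*

**Proof.** (a) Let $A_{h,t}=\{a:W_a(h)>t\}$. The integral of $\sigma_{A_{h,t}}(i,\ell)$ over $t\in\mathbb R$ is $W_{y_i}(h)-W_\ell(h)$, and the integral of its absolute value is $|W_{y_i}(h)-W_\ell(h)|$. So for every nonzero $w\ge0$, the margin condition gives
$$\sum_h\int G_w(A_{h,t},h)\,dt\ \ge\ \gamma\sum_h\int U_w(A_{h,t})\,dt\ >\ 0.$$
Since $G_w$ vanishes wherever $U_w$ does, some $h$ and $t$ satisfy $G_w(A_{h,t},h)\ge\gamma U_w(A_{h,t})>0$.

For the converse, keep one hypothesis for each behavior on the training set. Consider the finite game in which one player picks $(i,\ell)$, the other picks $(A,h)$, and the payoff is $\sigma_A(i,\ell)h(x_i)-\gamma'|\sigma_A(i,\ell)|$. Every distribution on pairs has a response with positive payoff. By the minimax theorem, some distribution $\lambda$ on $(A,h)$ has positive payoff against every pair. Put $W_a(h)=\sum_{A\ni a}\lambda(A,h)$. Then
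$$F_{y_i}(x_i)-F_\ell(x_i)>\gamma'\sum_{A,h}\lambda(A,h)|\sigma_A(i,\ell)|\ge\gamma'\|W_{y_i}-W_\ell\|_1.$$
The left side is positive, so $W_{y_i}\ne W_\ell$.

(b) Restrict all functions to the training instances. Let $r(a,b)$ be the least $r\ge0$ with $F_a-F_b\in r\cdot\operatorname{conv}(\mathcal H)$. This is a pseudometric on $Y$, and $F_{y_i}(x_i)-F_\ell(x_i)\ge\gamma\,r(y_i,\ell)>0$ for every pair. Fix a nonzero $w\ge0$, and let $S=\sum w(i,\ell)\,r(y_i,\ell)>0$.

We pass to the cuts of a tree, in the manner of Räcke [27]. The tree embedding theorem [13], followed by removal of Steiner points [18], gives a tree with vertex set $Y$ and the following property. If each link $e=\{u,v\}$ has length $r(e)=r(u,v)$, then the $w$-weighted sum of path lengths is at most $cS\log k$, for an absolute constant $c$. Let $A_e$ be the side of $e$ that contains $u$. The property says that
$$\sum_er(e)\,U_w(A_e)\le cS\log k.$$
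Telescoping along the path from $\ell$ to $y_i$ gives $F_{y_i}-F_\ell=\sum_e\sigma_{A_e}(i,\ell)(F_u-F_v)$. Evaluating at $x_i$ and summing with weights $w$, we obtain
$$\gamma S\le\sum_er(e)\max_{h\in\mathcal H}G_w(A_e,h).$$
Comparing the two sums, some $A_e$ with $U_w(A_e)>0$ admits edge at least $\gamma/(c\log k)$. ∎

Part (b) explains the gap between the last two rows of Table 1. If the $\binom k2$ comparisons are unrelated votes, quadratically many weak hypotheses may be needed. If they are rescaled differences of $k$ scores, a nearly linear number suffices.

## 3 COMPARISONS AND LOWER BOUNDS

We first show that no way of choosing colorings makes the bound of Eq. (2) competitive under our assumption.

**Theorem 4** *For $k\ge3$, let $X=\{-1,+1\}^{9k}$, and let $\mathcal H$ consist of the coordinates, their negations and the two constants. There is a training set of size $m=O(k^3)$ that has a hierarchy of edge $1/9$, but on which* AdaBoost.OC *has $B_T\ge1/m$ for every $T<2^k-\log_2(mk)$. This holds whatever colorings and members of $\mathcal H$ are used.*

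**Proof.** Divide the coordinates into $k$ groups of nine. A *pattern* is a vector $u\in\{\pm1,\pm9\}^k$ with at least one positive entry and at most three entries other than $-1$. Its label is the index of its first positive entry. For each pattern, fix an instance whose group sums are $u$. Include as examples its nine simultaneous cyclic shifts of the groups, keeping repetitions.

Among examples with label at least $a$, the mean of group $a$ is at least $1/9$ if the label is $a$, and at most $-1/9$ otherwise. So splitting off the labels in order gives a hierarchy of edge $1/9$.

Every label occurs, and any coloring gives two labels the same color, so $|g_t|<1$ on every round. Suppose that $B_T<1/m$. By Eq. (2), $F_{y_i}(x_i)>F_\ell(x_i)$ for every pair. Let $L=\sum_t|\alpha_t|$, so that $|F_a-F_b|\le L$. The average of $F_a-F_b$ over the nine shifts is an affine function of $u$. Write $\Delta_{ab}(j)$ for its coefficient on $u_j$.

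For $a<b$, consider the following four patterns. In each, $u_a=\pm1$. If $b=a+1$, then $u_{a+1}\in\{1,9\}$. If $b>a+1$, then $u_{a+1}\in\{-1,-9\}$ and $u_b=1$. All other entries are $-1$. The two patterns with $u_a=1$ have label $a$, and the other two have label $b$. Comparing them gives
$$4\,|\Delta_{ab}(a+1)|<\Delta_{ab}(a)\le L.$$
Let $M_a=\max_{b>a}\Delta_{ab}(a)$. Since $\Delta_{a+1,b}=\Delta_{ab}-\Delta_{a,a+1}$, we have $M_{a+1}\le M_a/2$ for $a\le k-2$. Hence $M_{k-1}\le2^{2-k}L$.

Now take $a=k-1$, $b=k$, and the two patterns above with $u_k=1$. Match each of their 18 examples with its incorrect label in $\{k-1,k\}$. The mean of $F_{y_i}(x_i)-F_\ell(x_i)$ over these pairs is $M_{k-1}$. By Jensen's inequality and Eq. (2),
$$\ln18+\ln\frac1{mB_T}\le2^{2-k}L.$$
On the other hand, $|\alpha_t|=\ln(1+|g_t|)-\ln\sqrt{1-g_t^2}$, so
$$L\le T\ln2+\ln(mk)+\ln\frac1{mB_T}.$$
Since $\ln(1/(mB_T))>0$ and $2^{2-k}\le1$, these imply $\ln18\le2^{2-k}(T\ln2+\ln(mk))$. As $\ln18>4\ln2$, we get $T\ge2^k-\log_2(mk)$. ∎

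On the same data, SplitBoost reaches zero training error with $\tilde O(k)$ calls. The proof also shows that every consistent vote of the form used by AdaBoost.OC has margin at most $2^{2-k}$ times its total weight. We stress that Theorem 4 concerns the guarantee $B_T$. It is not a lower bound on the actual error of AdaBoost.OC.

Next we show that the factor $k$ in Theorem 1 is necessary, and that learnability of every two classes cannot replace colorability. The construction places many copies of Freund's binary example [14] side by side.

**Theorem 5** *Let $k$ be even, let $\gamma\in(0,1/4]$ be rational, and let $0<\epsilon<1/8$. In each case below, there are a class $\mathcal H$ and a training set with the stated property such that any classifier $\Phi(h_1(x),\ldots,h_T(x))$, with $\Phi$ arbitrary, $h_t\in\mathcal H$ and training error at most $\epsilon$, has*
$$T\ge\frac K{6\gamma^2}\ln\frac1{8\epsilon}.$$

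(a) *The training set has a hierarchy of edge $\gamma$, and $K=k/2$.*

(b) *Every two classes form a $\gamma$-learnable split, and $K=\binom k2$.*

**Proof.** Let $E$ be a perfect matching of $Y$ in case (a), and the set of all two-element subsets of $Y$ in case (b). Thus $|E|=K$.

Define a distribution $P$ as follows. Draw $e=\{a,b\}\in E$, with $a<b$, and a sign $\xi$, uniformly and independently. The label is $a$ if $\xi=1$ and $b$ otherwise. The instance is $(e,z)$, where $z\in\{-1,+1\}^n$ has independent coordinates of mean $2\gamma\xi$. Choose $n$ so large that $\xi\sum_jz_j\ge\gamma n$ with probability at least $1-\epsilon$. Conditioned on this event, $P$ has rational probabilities, so it is the empirical distribution of a training set.

For $e=\{a,b\}$ with $a<b$, and $j\le n$, define $h_{e,j}(e,z)=z_j$. For $e'\ne e$, let $h_{e,j}(e',z)$ be $+1$ if $a\in e'$ and $-1$ otherwise. Let $c_e(e',z)$ be $+1$ if $e'=e$ and $-1$ otherwise. The class $\mathcal H$ consists of these functions and their negations.

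On the training set, the mean of $h_{e,j}$ over $j$ is at least $\gamma$ on class $a$ and at most $-\gamma$ on class $b$. So each $e\in E$ is a $\gamma$-learnable split. In case (a), $c_e$ also separates $e$ perfectly from all other labels, which gives the hierarchy.

Let $T_e$ count the hypotheses $h_t$ of the form $\pm h_{e,j}$. Given $e$, the classifier depends on at most $T_e$ coordinates of $z$. Let $P_+$ and $P_-$ be the laws of these coordinates under the two signs. By the Cauchy–Schwarz inequality, the error under $P$, given $e$, is at least
$$\tfrac12\sum\min(P_+,P_-)\ \ge\ \tfrac14\Bigl(\sum\sqrt{P_+P_-}\Bigr)^2\ \ge\ \tfrac14(1-4\gamma^2)^{T_e}\ \ge\ \tfrac14\exp(-6\gamma^2T_e).$$
Averaging over $e$ and using convexity, the error under $P$ is at least $\frac14\exp(-6\gamma^2T/K)$. It is also at most $2\epsilon$, which gives the bound. ∎

Finally, the sample size in Theorem 2 is nearly the best possible, even for a learner that knows $\mathcal H$ and has unlimited time. We use the Hadamard construction of Alon, Gonen, Hazan and Moran [2].

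**Theorem 6** *Let $k$ be even, let $1/\gamma\ge2$ be a power of two, let $d\ge2\log_2(4k/\gamma^2)$, and let $0<\epsilon\le1/8$. There are a class $\mathcal H$ of VC-dimension at most $d$ and a family of distributions, all of whose samples are $\gamma$-colorable, with the following property. Any learner that achieves error at most $\epsilon$ with probability at least $0.99$ on every distribution in the family needs*
$$\Omega\!\left(\frac{kd}{\gamma^2\,\epsilon\,\log(1/\gamma)}\right)$$
*examples.*

**Proof.** Let $n=1/\gamma^2$ and $q=\lfloor d/(2\log_2(2n))\rfloor\ge1$. Let $X$ consist of $k/2$ regions, each made of $q$ groups of $n$ points. The class $\mathcal H$ contains every function that equals a signed row of a fixed $n\times n$ Hadamard matrix on each group of one region, and equals $+1$ elsewhere. It also contains the $\pm1$ indicator of each region, and all negations. Then $|\mathcal H|\le2k(2n)^q\le2^d$, so the VC-dimension is at most $d$.

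Given any $\xi:X\to\{-1,+1\}$, label each point $x$ of region $j$ with $2j-1$ or $2j$ according to $\xi(x)$. A vector in $\{-1,+1\}^n$ has Hadamard coefficients of Euclidean norm $1$, and hence of $\ell_1$ norm at most $\sqrt n$. So on each group, $\gamma\xi$ is a convex combination of signed rows. Taking the product of these combinations over the groups shows that, on each region, $\gamma\xi$ agrees with a member of $\operatorname{conv}(\mathcal H)$. Together with the region indicators, this gives a hierarchy of edge $\gamma$ for every sample.

Let the family consist of all distributions on $X$ with all these labelings. Learning it entails learning an arbitrary binary function on $|X|=kqn/2$ points. By the lower bound of Ehrenfeucht et al. [12], this takes $\Omega(|X|/\epsilon)$ examples at the stated accuracy and confidence. ∎

## 4 CONCLUSION

We have shown that a booster can exploit a weakly learnable output code or label hierarchy without knowing or recovering it. With an error-minimizing binary learner, the number of calls and the number of examples are nearly linear in the number of classes. In the worst case, this is nearly optimal in the senses of Theorems 5 and 6.

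Several questions remain. We do not know whether the logarithmic loss in the edge is necessary for a nearly linear number of calls. We also do not know whether that many calls suffice to produce a single weighted vote, or to tolerate label noise. The algorithm has not been tested experimentally.
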